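# How robust can a centrality ranking be? Sharp limits for block and smooth graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a ranking of nodes can withstand errors in a network, optimizing over all centrality measures that ignore node labels. The graph is sampled from a graphon with sparsity $\kappa_N$, and each node pair is then resampled with a fixed probability $\varepsilon$. We assume that the graphon is bounded away from zero, that edge probabilities are bounded away from one, and that $d=N\kappa_N\to\infty$.

For block models with distinct block degrees, including Erdős–Rényi graphs, the answer is arithmetic. If $\kappa_N=N^{-\tau}$ with $0\le\tau<1$, then degree centrality asymptotically minimizes the expected fraction of reversed pairs for every $\varepsilon$ *if and only if $\tau$ is zero or irrational*. In that case the minimum follows an arccosine law, of order $\sqrt\varepsilon$, and no centrality measure keeps its top node with nonvanishing probability. For rational $\tau>0$ the minimum is of order $\varepsilon$, and subgraph counts achieve this order.

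For $C^3$ graphons whose degree function has positive derivative, the minimum is asymptotic to $\sqrt{8\varepsilon/(\pi d)}\int_0^1 I(x)^{-1/2}\mathrm dx$ at every sparsity, where $I$ is the Fisher information of a latent position. We construct a measure that attains it using only the sparsity and a priori bounds on the graphon. Degree centrality can be worse by an arbitrarily large factor.

## 1 Introduction

Centrality measures are mostly used to order nodes, and the networks to which they are applied contain missing and spurious links. The effect of such errors has long been studied by simulation [2], [3]. On Erdős–Rényi graphs, degree was the most robust of the measures tested in [4]. Analytical results concern particular measures. They include approximations for degree under link errors [5], continuity in the edge weights [6], concentration in random graphs [7], and recovery of the top nodes by degree and eigenvector centrality [8].

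Avella-Medina, Parise, Schaub and Segarra [1] gave the subject a statistical foundation. They defined degree, eigenvector, Katz and PageRank centrality for graphons and proved that the centralities of sampled graphs converge to these functions. Among the questions they left open are how much a ranking changes under uncertainty, and how centrality measures compare in robustness.

In this work we address both questions for the class of *all* centrality measures.

### 1.1 Motivation

Convergence of scores does not settle the behavior of rankings. Two nodes in the same block of a block model have the same limiting score, so their order is decided by fluctuations. In an Erdős–Rényi graph, resampling $10\%$ of the pairs reverses about $14\%$ of the comparisons made by degree.

Could a better measure avoid this? A centrality measure may use the entire graph, and might stabilize its ranking by first locating some reference nodes. We show that no such device helps when the edge probability is $N^{-\tau}$ with $\tau\in(0,1)$ irrational. For rational $\tau\in(0,1)$ and small noise, a measure built from small subgraphs does better than degree by an arbitrarily large factor.

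For a smooth graphon, only nodes with nearby latent positions exchange places, and the question becomes one of statistical efficiency.

### 1.2 Contributions and article structure

All results are under Assumption 1 below.

1) For block models at nonresonant sparsities (Definition 4), we prove a lower bound on the fraction of reversed pairs that holds for every centrality measure. It is sharp when the block degrees are distinct. On Erdős–Rényi graphs, every optimal ranking agrees asymptotically with the degree ranking or its reverse. We also bound the stability of top sets and of the top node (Theorem 1).

2) For block models with distinct block degrees, we show that the lower bound fails for small noise at every resonance, and we find the correct order there (Theorem 2).

3) We prove an information bound for piecewise Lipschitz graphons. We attain it for $C^3$ graphons whose degree function has positive derivative (Theorem 3).

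4) We compute the exact asymptotic robustness of the four measures of [1], when $d\gg\log^2N$ and their centrality functions separate the blocks or have nonvanishing derivative (Proposition 1).

Several ideas come from earlier work. For constant edge probabilities, the inequality in Theorem 1, part 1, can be deduced from the Majority is Stablest theorem [9]. Its sparse version [10] requires small generalized influences, which label invariance does not supply. Our proof combines Borell's inequality [11], [12] with Janson's Gaussian limits for centered subgraph counts [13]. It also uses Friedgut's observation that bounded symmetric functions have negligible weight on unlikely subgraphs [14]. We prove the rooted versions that we need. Rational exponents are similarly exceptional for sharp thresholds [14] and zero-one laws [15], and the noise sensitivity of subgraph containment is studied in [16]. Theorem 3 uses Le Cam's local asymptotics and one-step estimation [17]. Rates for the related problem of recovering a latent order appear in [18]. We know of no earlier result that optimizes robustness over all centrality measures.

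Sections 2 and 3 set up the problem. Section 4 treats the classical measures, Section 5 contains the main results, and Section 6 concludes. Appendix A contains omitted proofs, and Appendix B states two results from the literature.

*Notation:* Constants $C$ do not depend on $N$. For a vector, $\|\mathbf x\|_N^2=N^{-1}\sum_i x_i^2$. For a matrix, $\|\cdot\|$ is the operator norm. A prime on a statistic means that it is computed from the noisy graph.

## 2 Preliminaries

### 2.1 Graphs and centrality measures

**Definition 1 (Centrality measure).** A centrality measure $c$ assigns to each simple graph $G$ on $\{1,\dots,N\}$, for each $N$, a vector $c(G)\in\mathbb R^N$ such that $c_{\sigma(i)}(\sigma G)=c_i(G)$ for every permutation $\sigma$.

Nothing else is required. In particular, $c$ may be tailored to the graphon and the noise level, and may have any computational cost. Without the invariance, ranking by label would be perfectly stable.

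Let $\mathbf A$ be the adjacency matrix and $d>0$ a scale. The four *classical* measures are:

- degree, $\mathbf z=\mathbf A\mathbf 1/d$;
- eigenvector centrality, the Perron vector of $\mathbf A$ with unit $\|\cdot\|_N$ norm;
- Katz centrality, $(\mathbf I-\alpha\mathbf A/d)^{-1}\mathbf 1$;
- PageRank, $(1-\beta)(\mathbf I-\beta\mathbf A\,\mathrm{diag}(\mathbf A\mathbf 1)^{-1})^{-1}\mathbf 1$.

We set each of them to zero on graphs where it is undefined.

### 2.2 Graphons and noise

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $u=(u_1,u_2,\dots)$ be independent and uniform on $[0,1]$. Given $u$, the graph $G$ has independent edges with probabilities $p_{ij}=\kappa_NW(u_i,u_j)$, where $\kappa_N\in(0,1]$.

**Assumption 1.** We have $\kappa_N\to\kappa_\infty\in[0,1]$ and $d:=N\kappa_N\to\infty$. For some $\eta>0$, $W\ge\eta$ and $\kappa_NW\le1-\eta$.

Fix $\varepsilon\in(0,1]$ and put $\rho=1-\varepsilon$. The noisy graph $G'$ is obtained by selecting each pair independently with probability $\varepsilon$ and redrawing its edge indicator with the same $p_{ij}$. Given $u$, the pair $(G,G')$ is exchangeable. For $\varepsilon=1$ the two graphs are independent realizations with the same latent variables.

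Write $\bar z(x)=\int W(x,y)\mathrm dy$ and $V=W(1-\kappa_\infty W)$. Let $\lambda$ be the largest eigenvalue of the graphon operator. It is simple because $W>0$. We take $0<\alpha<1/\lambda$ and $0<\beta<1$. The four centrality functions of [1] satisfy

$$\bar c(x)=a+\int_0^1W(x,y)h(y)\,\mathrm dy,\tag{1}$$

with the following $a$ and $h$.

| | degree | eigenvector | Katz | PageRank |
|---|---|---|---|---|
| $a$ | $0$ | $0$ | $1$ | $1-\beta$ |
| $h$ | $1$ | $\bar c/\lambda$ | $\alpha\bar c$ | $\beta\bar c/\bar z$ |

A *block graphon* is constant on the products of finitely many intervals, of lengths $\nu_k>0$, that partition $[0,1]$. The probability that two nodes share a block is $\Theta=\sum_k\nu_k^2$. A single block gives the Erdős–Rényi model.

## 3 Measuring the robustness of a ranking

**Definition 2 (Discordance).** Rank the nodes by $c(G)$ and by $c(G')$, breaking ties uniformly at random and independently in the two rankings. The discordance $D_N(c)$ is the expected fraction of pairs that are ordered differently. We write $D_N^*=\min_cD_N(c)$.

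Thus $D_N(c)$ is the expected normalized Kendall distance. With $f=\mathrm{sign}(c_1-c_2)$, symmetry gives

$$D_N(c)=\tfrac12\big(1-\mathbb E[f(G)f(G')]\big).\tag{2}$$

Given $u$, let $\chi_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$, and let $\chi_S=\prod_{e\in S}\chi_e$ for a set $S$ of pairs. These products form an orthonormal basis, and $\mathbb E[\chi_S'\mid G,u]=\rho^{|S|}\chi_S$. Hence, for any functions $f$ and $g$,

$$\mathbb E[f(G)g(G')\mid u]=\sum_S\rho^{|S|}\hat f(S)\hat g(S).\tag{3}$$

In particular, if $|f|\le1$, then

$$1-\mathbb E[f(G)f(G')\mid u]\ge\varepsilon\big(1-\mathbb E[f\mid u]^2\big).\tag{4}$$

## 4 Computing the discordance of classical centralities

In this section $W$ is either a block graphon or a $C^1$ graphon.

**Definition 3 (Asymptotic linearity).** A measure $c$ is asymptotically linear with profile $\bar c(x)$ and influence $h(x,y)$ if

$$c_i=b_N(u_i)+\xi_i+r_i,\qquad \xi_i=\frac1d\sum_{j\ne i}(A_{ij}-p_{ij})h(u_i,u_j),$$

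for a random function $b_N$, and there is an event $\Omega_N$ of probability $1-o(d^{-1/2})$ such that

$$\mathbb E\Big[1_{\Omega_N}\frac1N\sum_i|r_i|\Big]=o(d^{-1/2}),\qquad \sup_{\Omega_N}\|b_N-\bar c\|\to0.$$

Both $b_N$ and $\Omega_N$ must be invariant under relabeling. In the block case, $b_N$, $\bar c$ and $h$ are blockwise constant, and the norm is the uniform norm. In the $C^1$ case, $h$ is continuous and the norm is the $C^1$ norm.

**Lemma 1.** *Let $c$ be asymptotically linear, and put $\sigma^2(x)=\int h(x,y)^2V(x,y)\,\mathrm dy$.*

*1) In the block case, if $\sigma>0$ and $\bar c$ takes distinct values on the blocks, then*
$$D_N(c)\to\Theta\,\frac{\arccos\rho}{\pi}.\tag{5}$$

*2) In the $C^1$ case, if $\bar c'$ has no zero in $[0,1]$, then*
$$\sqrt d\,D_N(c)\to\sqrt{\frac{8\varepsilon}{\pi}}\int_0^1\frac{\sigma(x)}{|\bar c'(x)|}\,\mathrm dx.\tag{6}$$

**Proposition 1 (Classical measures).** *Degree is asymptotically linear. If $d/\log^2N\to\infty$, then so are eigenvector, Katz and PageRank centrality. In each case the profile is $\bar c$ and the influence is $h(x,y)=h(y)$, as in (1). Thus (5) and (6) hold under the stated conditions on $\bar c$.*

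Both results are proved in Appendix A. On block graphons, the classical measures that separate the blocks are therefore equally robust. To compare them on smooth graphons, define the score and the Fisher information of a latent position by

$$s(x,y)=\frac{\partial_xW(x,y)}{V(x,y)},\qquad I(x)=\int_0^1s(x,y)^2V(x,y)\,\mathrm dy.$$

By (1), $\bar c'(x)=\int shV\,\mathrm dy$. The Cauchy–Schwarz inequality gives $\sigma/|\bar c'|\ge I^{-1/2}$, with equality at $x$ exactly when $h$ is proportional to $s(x,\cdot)$.

### 4.1 Example of a rank-one graphon

Let $W(x,y)=w(x)w(y)$ with $w'>0$, and let $\kappa_\infty=0$. The score does not depend on $y$, so degree gives equality. For eigenvector centrality $h$ is proportional to $w$, and the limit (6) is larger by the factor $(\int w\int w^3)^{1/2}/\int w^2>1$.

### 4.2 Example of a nearly regular graphon

Let $W(x,y)=\frac12+\frac14\cos(2\pi(x-y))+a(x+y-1)$ with $0<a\le\frac18$. Then $I\ge\pi^2/8$, while $\bar z'=a$. The integral in (6) for degree is of order $1/a$, whereas $\int I^{-1/2}\le1$. Theorem 3 shows that the smaller value can be achieved.

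## 5 Optimal robustness of centrality measures

### 5.1 Block graphons away from resonance

**Definition 4 (Resonance).** The sequence $(\kappa_N)$ is resonant if $\kappa_NN^\tau$ has a limit point in $(0,\infty)$ for some rational $\tau\in(0,1)$.

Nonresonant examples include constant $\kappa_N$, $\kappa_N=N^{-\tau}$ with $\tau$ irrational, and every diverging $d=N^{o(1)}$.

Let $\Gamma_\rho(a,b)$ be the probability that two standard normal variables with correlation $\rho$ lie below their $a$-quantile and $b$-quantile, respectively.

**Theorem 1 (Arccosine law).** *Let $W$ be a block graphon, let $(\kappa_N)$ be nonresonant, and let $0<\varepsilon<1$. Every centrality measure $c$ has the following properties.*

*1) $\liminf D_N(c)\ge\Theta\arccos(\rho)/\pi$.*

*2) Suppose that there is one block and $D_N(c)\to\arccos(\rho)/\pi$. Then, after possibly reversing $c$ for each $N$, the expected fraction of pairs on which $c$ and degree disagree tends to zero.*

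*3) Fix $a\in(0,1)$ and a block $k$, containing $N_k$ nodes. The expected number of nodes that are among the top $\lfloor aN_k\rfloor$ of this block in both rankings is at most $(\Gamma_\rho(a,a)+o(1))\nu_kN$.*

*4) The probability that the two rankings have the same top node tends to zero.*

The idea is that all features of the graph that a bounded invariant function can retain under noise are asymptotically Gaussian. By bounded convergence and Fatou's lemma, we may condition on a sequence $u$ with $N_k/N\to\nu_k$. We do so throughout this subsection.

Fix a set $R$ of at most two nodes, called roots. A *pattern* $H$ is a finite graph on $R$ and some *free* vertices, each marked with a block. It has no edge inside $R$ and no isolated free vertex. Patterns are identified under isomorphisms that fix each root and preserve marks. The *components* of $H$ are the connected components of its free part, together with their edges to the roots. We call $H$ connected if it has one component. Define

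$$X_H=\Big(\prod_{x\text{ free}}N_{k(x)}\Big)^{-1/2}\sum_\phi\chi_{\phi(H)},$$

where $k(x)$ is the mark of $x$, and $\phi$ runs over the injections into the node set that fix the roots and respect the marks. Distinct patterns give orthogonal variables, and $\mathbb EX_H^2\to\mathrm{aut}(H)$, the number of automorphisms.

For a subgraph $F$ with $v(F)$ free vertices and $e(F)$ edges, put

$$\mu(F)=N^{v(F)}\kappa_N^{e(F)}.$$

Subgraphs may have isolated vertices, and they are called nonempty if $v(F)\ge1$. By nonresonance and $d\to\infty$, every subsequence has a further subsequence along which each $N^v\kappa_N^e$ with $v\ge1$ tends to $0$ or to $\infty$. It suffices to work along such a subsequence. Call $H$ *abundant* if $\mu(F)\to\infty$ for every nonempty $F\subseteq H$. This holds exactly when all its components are abundant.

Let $Z_J\sim\mathcal N(0,\mathrm{aut}(J))$ be independent, indexed by the connected abundant patterns $J$. For abundant $H$, let $Z_H$ be the Wick product of the $Z_J$ over the components of $H$. These are products of Hermite polynomials, and they form an orthogonal basis for the square-integrable functions of $Z=(Z_J)$.

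**Lemma 2.** *1) For every $F\subseteq H$, we have $\mathbb E|X_H|\le C\mu(F)^{1/2}$.*

*2) If $H_1,\dots,H_m$ are abundant, then $\mathbb E\prod_iX_{H_i}\to\mathbb E\prod_iZ_{H_i}$.*

*Proof.* 1) Group the maps $\phi$ by their restriction $\psi$ to $F$. The sum defining $X_H$ becomes $\sum_\psi\chi_{\psi(F)}Y_\psi$, where $Y_\psi$ sums the product over the remaining edges, over all extensions of $\psi$.

The two factors are independent, and $\mathbb E|\chi_{\psi(F)}|\le(2\sqrt{\kappa_N})^{e(F)}$. Two terms of $Y_\psi$ are orthogonal unless they use the same edges, and only boundedly many extensions use a given edge set. Thus $\mathbb EY_\psi^2\le CN^{v(H)-v(F)}$, and

$$\mathbb E|X_H|\le CN^{-v(H)/2}\,N^{v(F)}\kappa_N^{e(F)/2}\,N^{(v(H)-v(F))/2}=C\mu(F)^{1/2}.$$

2) Expand the product, and group the tuples $(\phi_1,\dots,\phi_m)$ according to which free vertices have the same image. Let $m_x$ and $m_e$ be the numbers of copies that cover a non-root vertex $x$ and an edge $e$ of the union. A group contributes zero unless every $m_e\ge2$, and then every $m_x\ge2$ as well.

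Let $F_i\subseteq H_i$ consist of the free vertices and edges whose images lie in at least two of the first $i-1$ copies. Since $|\mathbb E\chi_e^j|\le C\kappa_N^{1-j/2}$ for $j\ge2$, the group contributes at most

$$C\,N^{-\sum_x(m_x-2)/2}\,\kappa_N^{-\sum_e(m_e-2)/2}=C\prod_i\mu(F_i)^{-1/2}\tag{7}$$

in absolute value. This tends to zero unless all multiplicities equal two.

Suppose that they do. If two copies share a free vertex, then they share every edge at that vertex, and hence the whole component. So the group pairs up components from different $H_i$ and specifies an isomorphism for each pair. Each such group contributes $1+o(1)$. By Wick's formula, the number of these groups is $\mathbb E\prod_iZ_{H_i}$. ∎

Call a function of $G$ *invariant* if it does not depend on the pair inside $R$ and is unchanged by block-preserving permutations that fix the roots.

**Lemma 3.** *Let $f$ and $g$ be sequences of invariant functions with values in $[0,1]$. Along a subsequence there are $[0,1]$-valued functions $\bar f(Z)$ and $\bar g(Z)$ such that $\mathbb Ef\to\mathbb E\bar f$, $\mathbb Eg\to\mathbb E\bar g$, and*

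$$\mathbb E[f(G)g(G')]\to\sum_{H\text{ abundant}}\rho^{e(H)}\bar f_H\bar g_H\ \le\ \Gamma_\rho(\mathbb E\bar f,\mathbb E\bar g).\tag{8}$$

*Here $\bar f_H$ is the coefficient of $\bar f$ on the normalized $Z_H$. Moreover, $\bar f=\mathbb E[Y\mid Z]$, where $(Y,Z)$ is the limit in law of $(f,(X_J)_J)$.*

*Proof.* By Lemma 2 and the method of moments, $(X_J)_J$ converges in law to $Z$. By tightness we may choose a subsequence along which $(Y,Z)$ exists, and likewise for $g$.

Let $H$ be abundant. The difference between $X_H$ and the corresponding Wick polynomial in the $X_J$ tends to zero in $L^2$, as one sees by expanding its square and applying Lemma 2. Uniform integrability then gives $\mathbb E[fX_H]\to\mathbb E[\bar fZ_H]$. If $H$ is not abundant, then $|\mathbb E[fX_H]|\le\mathbb E|X_H|\to0$.

The Fourier coefficients of an invariant function are constant on the copies of each pattern. Hence (3) reads

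$$\mathbb E[f(G)g(G')]=\sum_H\rho^{e(H)}\frac{\mathbb E[fX_H]\,\mathbb E[gX_H]}{\mathbb EX_H^2}.\tag{9}$$

The terms with $e(H)\ge m$ total at most $\rho^m$ in absolute value, and only finitely many patterns remain. This proves the convergence in (8).

Let $\mathrm{comp}(H)$ be the number of components. The Gaussian noise operator $T_\rho$ multiplies $Z_H$ by $\rho^{\mathrm{comp}(H)}$. Let $U$ be the noise operator with correlation $\rho^{e(J)-1}$ in coordinate $J$. The sum in (8) equals $\mathbb E[\bar f\,T_\rho U\bar g]$. Since $U\bar g$ takes values in $[0,1]$ and has the same mean as $\bar g$, Borell's inequality (Appendix B) completes the proof. ∎

*Proof of Theorem 1.* 1) Suppose that nodes $1$ and $2$ share a block, and take $R=\{1,2\}$. Let $f^a$ be $f=\mathrm{sign}(c_1-c_2)$ with $A_{12}$ set to $a\in\{0,1\}$. This function is invariant. It has mean zero, because exchanging the roots changes its sign. Applying Lemma 3 to $(1+f^a)/2$ and $(1+f^b)/2$ gives

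$$\limsup\mathbb E[f^a(G)f^b(G')]\le4\Gamma_\rho(\tfrac12,\tfrac12)-1=\tfrac2\pi\arcsin\rho.\tag{10}$$

Average over $(a,b)=(A_{12},A'_{12})$ and use (2). Pairs in different blocks contribute a nonnegative amount.

2) The event $A_{12}=A_{12}'=0$ has probability bounded below, so equality holds in the limit in (10) for $a=b=0$. Let $\bar f$ be a subsequential limit of $f^0$ as in Lemma 3, now with values in $[-1,1]$. Then

$$\tfrac2\pi\arcsin\rho=\sum_H\rho^{e(H)}\bar f_H^2\le\sum_H\rho^{\mathrm{comp}(H)}\bar f_H^2\le\tfrac2\pi\arcsin\rho.$$

Thus $\bar f_H=0$ unless every component of $H$ is a single edge. So $\bar f$ depends on three coordinates only: $Z_1$ and $Z_2$, for an edge at each root, and $Z_0$, for a free edge.

The quadratic form $\mathbb E[\bar fT_\rho\bar f]$ is strictly convex. Its maximizer $\bar f$ is therefore an extreme point of the mean-zero functions bounded by one, so it takes the values $\pm1$. By the equality case of Borell's inequality, $\bar f$ is the sign of a linear form. Antisymmetry in the roots forces $\bar f=\pm\mathrm{sign}(Z_1-Z_2)$. The corresponding difference $X_1-X_2$ is a positive multiple of $z_1-z_2$, so

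$$\mathbb E[f^0\,\mathrm{sign}(z_1-z_2)]\to\pm1.$$

If $\kappa_\infty=0$, we are done. Otherwise all four values of $(a,b)$ have probability bounded below. The same argument then applies to $f^1$, and equality for $(a,b)=(0,1)$ forces the two signs to agree.

3) Take one root in block $k$. Apply Lemma 3 with $f=g$ equal to the probability, over tie-breaking, that the root belongs to the top set. By symmetry, $\mathbb Ef\to a$.

4) Let $f_i(G)$ be the probability, over tie-breaking, that $i$ is the top node. Then $\sum_if_i=1$. Write $X_H^{(i)}$ for the statistic with root $i$. If $i$ lies in block $k$, symmetry gives

$$|\mathbb E[f_iX_H^{(i)}]|\le N_k^{-1}\,\mathbb E\max_j|X_H^{(j)}|,$$

with the maximum taken over that block. Put $T_j=N^{-1/2}X_H^{(j)}$. Summing (9) over $i$, we obtain for each $m$

$$\sum_i\mathbb E[f_i(G)f_i(G')]\le\rho^m+C\sum_k\sum_{e(H)<m}\big(\mathbb E\max_j|T_j|\big)^2.$$

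It remains to show that $\mathbb E\max_j|T_j|\to0$. Let $H^\circ$ be $H$ with its root counted as a free vertex.

If $\mu(F)\to0$ for some $F\subseteq H^\circ$, apply the proof of Lemma 2, part 1, to the vector $(T_j)$ with the Euclidean norm. Two terms are now orthogonal unless they have the same edges and the same image of the root. This gives $\mathbb E(\sum_jT_j^2)^{1/2}\le C\mu(F)^{1/2}\to0$.

Otherwise, expand $\sum_j\mathbb ET_j^4$ as in the proof of Lemma 2, part 2. Every group has a vertex of multiplicity four, namely the former root. So the sum tends to zero by (7). ∎

### 5.2 Block graphons at resonance

At a resonance some subgraph counts have Poisson limits. Such a count changes with probability $O(\varepsilon)$, whereas the sign of a Gaussian statistic changes with probability of order $\sqrt\varepsilon$. A single count leaves many ties, so we need a large supply of such subgraphs.

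**Theorem 2 (Resonance).** *Let $W$ be a block graphon with distinct block degrees. Suppose that $\kappa_NN^\tau\to\gamma\in(0,\infty)$ along a subsequence, where $\tau\in(0,1)$ is rational. There is $C=C(W,\tau,\gamma)$ such that the following hold along this subsequence, for every $0<\varepsilon<1$.*

*1) $\Theta\varepsilon/2\le\liminf D_N^*\le\limsup D_N^*\le C\varepsilon$. The upper bound is achieved using degrees and finitely many rooted subgraph counts.*

*2) Some centrality measure has the same top node in $G$ and $G'$ with probability bounded away from zero.*

In this subsection patterns have one root and no marks. Call a connected pattern $H$ *critical* if its root is not isolated, $v(H)=\tau e(H)$, and $v(F)>\tau e(F)$ for every nonempty proper subgraph $F$.

**Lemma 4.** *There are an integer $v$, constants $a,C>0$, and families $\mathcal H_k$, $k\ge1$, of critical patterns with $kv$ free vertices, such that*

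$$|\mathcal H_k|\le(k!)^C,\qquad\sum_{H\in\mathcal H_k}\frac1{\mathrm{aut}(H)}\ge a^kk!.$$

*Proof.* Choose $v$ such that $e_0=v/\tau-1$ is an integer and $v<e_0\le\binom v2$. Let $K$ be a strongly balanced graph with $v$ vertices and $e_0$ edges (Appendix B). Join a root to one of its vertices, $w$.

For a set $S$ of free vertices, let $e^+(S)$ count the edges spanned by $S$ and the root. If $S$ is nonempty, then

$$e^+(S)\le1+(|S|-1)\frac{e_0}{v-1}\le\frac{|S|}{\tau}.\tag{11}$$

Both sides of the second inequality are affine in $|S|$. It is strict at $|S|=1$ and an equality at $|S|=v$, so it is strict for all $|S|<v$.

A $k$-lift of $K$ replaces each vertex by a fiber of $k$ vertices, and each edge by a perfect matching between the fibers. Take a connected lift and join the root to the whole fiber of $w$. Let $S$ contain $s_x$ vertices in the fiber of $x$, and put $S_t=\{x:s_x\ge t\}$. By (11),

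$$e^+(S)\le s_w+\sum_{xy\in K}\min(s_x,s_y)=\sum_{t\ge1}e^+(S_t)\le\frac{|S|}{\tau}.$$

Equality requires that all $s_x$ are equal and that no edge of the lift leaves $S$. By connectivity, $S$ is then empty or contains all free vertices. So the pattern is critical. Let $\mathcal H_k$ consist of the patterns obtained in this way. There are at most $(k!)^{e_0}$ of them.

Fix a cycle of $K$ and an edge on it, and choose all the other matchings freely. For $(k-1)!$ choices of the last matching, the composition around the cycle is a cyclic permutation of length $k$, and the lift is then connected. Each pattern $H$ has $(kv)!/\mathrm{aut}(H)$ labelings. Since $(kv)!\le v^{kv}(k!)^v$ and $e_0>v$,

$$\sum_{H\in\mathcal H_k}\frac1{\mathrm{aut}(H)}\ge\frac{(k!)^{e_0}}{k\,(kv)!}\ge\frac{k!}{k\,v^{kv}}.\qquad∎$$

*Proof of Theorem 2.* 1) The lower bound follows from (4), because $\mathbb E[f\mid u]=0$ when nodes $1$ and $2$ share a block.

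List the patterns of Lemma 4 as $H_1,H_2,\dots$ in order of size. Let $Y_\ell(i)$ count the copies of $H_\ell$ rooted at $i$. Fix $M$. Order the nodes first by the block degree nearest to $z_i$, and then lexicographically by $(Y_1(i),\dots,Y_M(i))$. Two nodes in different blocks are reversed with probability $o(1)$. We therefore condition on nodes $1$ and $2$ lying in a given block.

Classify the copies rooted at $1$ or $2$ by their root, their pattern, and whether they lie in $G$ only, in $G'$ only, or in both. We claim that these $6M$ counts converge to independent Poisson variables.

Copies that pass through the other root have expected number $O(1/N)$ and can be discarded. In a joint factorial moment, the tuples with disjoint free vertices give the product of the means, up to $o(1)$. Any other overlap type contributes $O(\prod_i\mu(F_i)^{-1})$, where $F_i$ is the intersection of the $i$th copy with the earlier ones. By criticality, all these factors are bounded. Consider the first copy that meets an earlier one in a free vertex. If it were contained in the union of the earlier copies, connectivity would place it inside one of them, and criticality would make the two equal. So its $F_i$ is nonempty and proper, and $\mu(F_i)\to\infty$. This proves the claim.

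Put $e_\ell=e(H_\ell)$. The limiting mean $m_\ell$ of $Y_\ell(1)$ satisfies

$$\frac{(\gamma\eta)^{e_\ell}}{\mathrm{aut}(H_\ell)}\le m_\ell\le\gamma^{e_\ell}.$$

The limiting probability $q_\ell$ that $Y_\ell(1)=Y_\ell(2)$ is at most the largest atom of this Poisson law. Hence $q_\ell\le e^{-\min(m_\ell,1)}$. A given copy is destroyed with probability at most $\varepsilon e_\ell$. By exchangeability of $(G,G')$, one of the two counts changes with limiting probability at most $4\varepsilon e_\ell m_\ell$.

A reversal requires either that all $M$ counts tie in $G$, or that some count changes while all earlier ones tie in $G$. Its limiting probability is therefore at most

$$\prod_{\ell\le M}q_\ell+4\varepsilon\sum_{\ell\ge1}e_\ell m_\ell\prod_{j<\ell}q_j.\tag{12}$$

By Lemma 4, the sum of $e_\ell m_\ell$ over $\mathcal H_k$ is $\exp(O(k\log k))$ as $k\to\infty$. The product of the $q_j$ over $\mathcal H_{k-1}$ is at most $\exp(-a_1^{k-1}(k-1)!)$ for some $a_1>0$. So the series in (12) converges. The first term is at most $\varepsilon$ once $M$ is large enough.

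2) Take a strongly balanced graph $K'$ with $v'$ vertices and $v'/\tau$ edges. Every nonempty proper subgraph $F$ has $v(F)>\tau e(F)$. Let $c_i$ indicate whether $i$ lies in a copy of $K'$.

The graph $G\cap G'$ stochastically dominates an Erdős–Rényi graph with edge probability $\rho\eta\kappa_N$. By the same factorial moment calculation, that graph contains $K'$ with probability bounded below. The expected number of nodes with $c_i=1$ is bounded. By Markov's inequality, with probability bounded below the two sets of highest-scoring nodes intersect and both have bounded size. Tie-breaking then selects the same node with probability bounded below. ∎

Since $\arccos(1-\varepsilon)\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$, Proposition 1 and Theorems 1 and 2 give a characterization.

**Corollary 1.** *For a block graphon with distinct block degrees, the following are equivalent.*

*a) The sequence $(\kappa_N)$ is nonresonant.*

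*b) For every $\varepsilon\in(0,1)$, degree is asymptotically optimal: $D_N(\mathbf z)-D_N^*\to0$.*

*c) For every $\varepsilon\in(0,1)$, every centrality measure changes its top node with probability tending to one.*

*If $\kappa_N=N^{-\tau}$ with $0\le\tau<1$, they hold exactly when $\tau$ is zero or irrational.*

### 5.3 Smooth graphons

When nearby latent positions have different connection probabilities, resonance plays no role. As in [1], a graphon is piecewise Lipschitz if it is Lipschitz on each product of intervals from a finite partition of $[0,1]$. Let $\mathcal W_L$ be the set of graphons $U$ with

$$\|U\|_{C^3}\le L,\qquad U\ge\eta,\qquad\kappa_\infty U\le1-\eta,\qquad\bar z_U'\ge1/L.$$

**Theorem 3 (Information bound).** *Let $0<\varepsilon\le1$.*

*1) If $W$ is piecewise Lipschitz and $I>0$ almost everywhere, then every centrality measure satisfies*

$$\liminf\sqrt d\,D_N(c)\ge\sqrt{\frac{8\varepsilon}{\pi}}\int_0^1\frac{\mathrm dx}{\sqrt{I(x)}}.\tag{13}$$

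*2) There is a centrality measure $c^*$, depending only on $L$, $\eta$ and $(\kappa_N)$, for which $\sqrt d\,D_N(c^*)$ converges to the right side of (13) for every $W\in\mathcal W_L$ and every $\varepsilon$.*

*Proof of 1).* We reduce the comparison of two nearby nodes to a problem on the real line.

*Localization.* Put $\delta=(2dI(x))^{-1/2}$, and write $u_1=x+t\delta$ and $u_2=x-t\delta$. Then

$$\sqrt d\,\mathrm du_1\mathrm du_2=\sqrt{2/I(x)}\,\mathrm dx\,\mathrm dt.$$

Fix $x$ and $(u_j)_{j\ge3}$, and denote the resulting law by $\mathbb P_t$. With $f$ as in (2), let $q_N(t)=\frac12(1-\mathbb E_t[ff'])$. Set $q_N(t)=0$ if $u_1$ or $u_2$ falls outside $[0,1]$. By Fatou's lemma, it suffices to prove, for almost all $x$ and $(u_j)_{j\ge3}$, that

$$\liminf\int_{\mathbb R}q_N(t)\,\mathrm dt\ge2\sqrt{\varepsilon/\pi}.\tag{14}$$

We may assume that $x$ is interior to a Lipschitz piece and that $\partial_xW(x,y)$ exists for almost every $y$. We may also assume that $(u_j)$ obeys the law of large numbers for the countably many bounded functions used below. These include, for large integers $m$,

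$$y\mapsto\sup_{0<|a|\le1/m}\Big|\frac{W(x+a,y)-W(x,y)}a-\partial_xW(x,y)\Big|,$$

whose integrals tend to zero as $m\to\infty$.

*The Gaussian limit.* Define

$$S=\delta\sum_{j=3}^N(A_{1j}-A_{2j})\,s(x,u_j).$$

Under $\mathbb P_t$, this is a sum of independent terms of size $O(\delta)$, with mean $t+o(1)$ and variance $1+o(1)$. The likelihood ratio of $G$ under $\mathbb P_t$ and $\mathbb P_0$ is $\prod_e(1+L_e)$, where

$$L_e=\frac{(A_e-p_e(0))(p_e(t)-p_e(0))}{p_e(0)(1-p_e(0))}=O(\delta).$$

Under $\mathbb P_0$, we have $\sum_eL_e=tS+o_P(1)$ and $\sum_eL_e^2=t^2+o_P(1)$. So the likelihood ratio is $\exp(tS-t^2/2+o_P(1))$.

Pass to a subsequence that realizes the lower limit in (14) and along which $(f,S)$ converges in law under $\mathbb P_0$, say to $(Y,Z)$. Here $Z$ is standard normal. Let $g(z)=\mathbb E[Y\mid Z=z]$, so that $|g|\le1$. Exchanging nodes $1$ and $2$ preserves $\mathbb P_0$ and negates both $f$ and $S$. Hence $g$ is odd.

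The likelihood ratios are uniformly integrable, since their limit has mean one. For every $t$ and every bounded continuous $\psi$, it follows that

$$\mathbb E_t[f\psi(S)]\to\mathbb E[g(Z+t)\psi(Z+t)].$$

Given $G$, the variable $S'$ is again a sum of independent terms of size $O(\delta)$. Its conditional mean is $\rho S+\varepsilon t+o(1)$, and its conditional variance is $1-\rho^2+o_P(1)$. Let $(Z,Z')$ be a standard normal pair with correlation $\rho$. The conditional central limit theorem gives, for bounded Lipschitz $\psi$,

$$\mathbb E_t[f\,\psi(S,S')]\to\mathbb E[g(Z+t)\,\psi(Z+t,Z'+t)].$$

By exchangeability, the same holds with $f'$ and $g(Z'+t)$ in place of $f$ and $g(Z+t)$. Now $1-ff'\ge|f-f'|\ge(f-f')\psi(S,S')$ whenever $|\psi|\le1$. Taking the supremum over such $\psi$ yields

$$\liminf q_N(t)\ge\tfrac12\,\mathbb E|g(Z+t)-g(Z'+t)|.\tag{15}$$

*The one-dimensional problem.* Put $m(t)=\mathbb Eg(Z+t)$. By (4), we also have $\liminf q_N(t)\ge\frac\varepsilon2(1-m(t)^2)$. If this bound has infinite integral, then (14) follows from Fatou's lemma.

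Otherwise there are $t_k\to\infty$ with $m(t_k)\to1$, after changing the sign of $g$ if necessary. Then $g(t_k+\cdot)\to1$ and $g(-t_k+\cdot)\to-1$ locally in $L^1$. For every real $\Delta$,

$$\int_{\mathbb R}|g(t+\Delta)-g(t)|\,\mathrm dt\ge\lim_k\Big|\int_{t_k}^{t_k+\Delta}g-\int_{-t_k}^{-t_k+\Delta}g\Big|=2|\Delta|.$$

The integral of the right side of (15) is therefore at least $\mathbb E|Z-Z'|=2\sqrt{\varepsilon/\pi}$. This proves (14).

*Proof of 2).* For $U\in\mathcal W_L$ with score $s_U$, define functions on the range of $\bar z_U$ by

$$Q_U(\bar z_U(x),\bar z_U(y))=s_U(x,y),$$

$$B_U'(\bar z_U(x))=-\int_0^1U(x,y)\,\partial_1Q_U(\bar z_U(x),\bar z_U(y))\,\mathrm dy,\qquad B_U(\bar z_U(0))=0.\tag{16}$$

This range is an interval of length at least $1/L$. So the functions extend to $\mathbb R^2$ and $\mathbb R$ with $C^2$ norms bounded in terms of $L$ and $\eta$. Given a label-invariant estimate $\hat W\in\mathcal W_L$, set

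$$c_i^*=B_{\hat W}(z_i)+\frac1d\sum_jA_{ij}\,Q_{\hat W}(z_i,z_j).\tag{17}$$

The sum weights each edge by its estimated score. The first term cancels the first-order effect of the error in $z_i$.

**Lemma 5.** *There is a choice of $\hat W$ such that, for every $W\in\mathcal W_L$, the measure $c^*$ is asymptotically linear with influence $s$ and with a profile satisfying $\bar c'=I$.*

The proof is in Appendix A. We have $I>0$ because $\bar z'>0$, and $\sigma^2=I$. Formula (6) now gives the claim. ∎

## 6 Discussion and Future Work

On nonresonant block models, the classical measures covered by (5) are already optimal. Their instability is shared by every label-free way of ranking nodes. At resonances and small noise they can be improved by an unbounded factor. On smooth graphons, their efficiency depends on how closely the weight $h$ in (1) follows the score, and the measure (17) removes the loss.

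Our results are asymptotic with $\varepsilon$ fixed. The convergence in Theorem 1 cannot be uniform in $\tau$, and a finite-size version would have to involve rational approximations of $\tau$. At resonance we have determined the order of $D_N^*$ but not its constant. We have also made no attempt to compute the preliminary estimate $\hat W$ efficiently.

Several models remain open. These include graphs of bounded expected degree, graphons that vanish on part of their domain, and graphons that mix blocks with continuously varying parts. Latent spaces of higher dimension are of particular interest, because an optimal ranking must then also choose a direction in which to order the nodes.

## Appendix A: Omitted proofs

### Proof of Lemma 1

Condition on $u_1=x$ and on $u_2$. In case 1 let $u_2$ lie in the block of $x$, and in case 2 let $u_2=x+t/\sqrt d$. The difference $\xi_2-\xi_1$ is a sum of independent centered terms of size $O(1/d)$, with total variance at most $C/d$. By the central limit theorem,

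$$\sqrt d\,(\xi_2-\xi_1,\ \xi_2'-\xi_1')\Rightarrow\sqrt2\,\sigma(x)(Z,Z'),$$

where $(Z,Z')$ is a standard normal pair with correlation $\rho$.

In case 1, $r_1$ and $r_2$ are $o_P(d^{-1/2})$. A pair in one block is thus reversed with limiting probability $\mathbb P(ZZ'<0)=\arccos(\rho)/\pi$. Other pairs are reversed with probability $o(1)$.

In case 2, fix $\theta>0$. By Chernoff's bound, with probability $1-o(1/N)$ every interval of length $\ell\ge d^{-1/2}$ contains at most $CN\ell$ latent points. For each $i$, at most $CN|r_i|/\theta$ indices $j$ then satisfy

$$|r_i|>\theta(d^{-1/2}+|u_i-u_j|).$$

By symmetry, this inequality holds for $(i,j)=(1,2)$ with probability $o(d^{-1/2})$. Outside an event of probability $o(d^{-1/2})$, we therefore have in both graphs

$$\sqrt d\,\big|c_2-c_1-(\bar c(u_2)-\bar c(u_1))-(\xi_2-\xi_1)\big|\le3\theta(1+|t|).$$

The quantity $\sqrt d(\bar c(u_2)-\bar c(u_1))$ tends to $\bar c'(x)t$, and its absolute value is at least $|t|\min|\bar c'|$. Take $6\theta<\min|\bar c'|$. By Chebyshev's inequality, the conditional probability that $\xi$ and $\xi'$ permit a reversal is $O(1/(1+t^2))$. Dominated convergence, first as $N\to\infty$ and then as $\theta\to0$, gives

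$$\sqrt d\,D_N(c)\to\int_0^1\!\!\int_{\mathbb R}\mathbb P\big((\bar c'(x)t+\sqrt2\sigma(x)Z)(\bar c'(x)t+\sqrt2\sigma(x)Z')<0\big)\,\mathrm dt\,\mathrm dx.$$

The inner integral equals $\sqrt2\,\sigma(x)\,\mathbb E|Z-Z'|/|\bar c'(x)|$, which proves (6). ∎

### Proof of Proposition 1

Let $M_{ij}=W(u_i,u_j)/N$ and $\mathbf E=\mathbf A/d-\mathbf M$. Given $u$, the entries of $\mathbf E$ above the diagonal are independent and centered, with variance at most $1/(Nd)$. The diagonal part of $\mathbf E$ has norm at most $1/N$.

With probability $1-O(N^{-2})$, the empirical distribution function of the latent variables is within $N^{-1/4}$ of the uniform one. We work on this event. For degree, take $b_N(x)=N^{-1}\sum_jW(x,u_j)$, so that $r_i=O(1/N)$.

For the other measures, the matrix and scalar Bernstein inequalities give

$$\|\mathbf E\|+\|\mathbf E\mathbf 1\|_\infty\le\omega:=C\sqrt{(\log N)/d}$$

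with probability $1-O(N^{-2})$. Include this event in $\Omega_N$, and note that $\omega^2=o(d^{-1/2})$.

Let $\mathbf b$ be the centrality computed from $\mathbf M$ in place of $\mathbf A/d$. As in (1), write

$$\mathbf c=a\mathbf 1+(\mathbf M+\mathbf E)\mathbf y,\qquad\mathbf b=a\mathbf 1+\mathbf M\mathbf y^0.$$

Here $y_i$ is $c_i/\lambda_1(\mathbf A/d)$, $\alpha c_i$ or $\beta c_i/z_i$, and $\mathbf y^0$ is its analogue for $\mathbf M$.

The equations defining $\mathbf b$ are uniformly well conditioned. After sorting the nodes, the step kernel of $N\mathbf M$ converges to $W$ in $L^2$, as in [1, Theorem 1]. So $\lambda_N:=\lambda_1(\mathbf M)\to\lambda$, and the spectral gap is bounded below. This handles eigenvector and Katz centrality. For PageRank, the equation is

$$(\mathrm{diag}(\mathbf M\mathbf 1)-\beta\mathbf M)\mathbf y^0=\beta(1-\beta)\mathbf 1,$$

and its matrix is symmetric with eigenvalues at least $(1-\beta)\eta$.

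The values of the graphon solution at the $u_i$ satisfy these equations up to a uniform error $o(1)$. Hence $\|\mathbf y^0-(h(u_i))_i\|_N\to0$. It follows that

$$b_N(x):=a+\frac1N\sum_jW(x,u_j)y_j^0$$

converges to $\bar c$ in the required norm. Since $b_N(u_i)=b_i$, the entries of $\mathbf b$ and $\mathbf y^0$ are bounded.

First-order perturbation of an inverse, or of an isolated simple eigenvalue and its eigenvector, gives $\mathbf y-\mathbf y^0=\mathcal L(\mathbf E)+O(\omega^2)$ in $\|\cdot\|_N$. For eigenvector, Katz and PageRank centrality respectively, $\mathcal L(\mathbf E)$ equals

$$(\lambda_N\mathbf I-\mathbf M)^{\dagger}\mathbf E\mathbf y^0-\frac{\mathbf b^T\mathbf E\mathbf b}{N\lambda_N}\,\mathbf y^0,\qquad\alpha(\mathbf I-\alpha\mathbf M)^{-1}\mathbf E\mathbf y^0,$$

$$(\mathrm{diag}(\mathbf M\mathbf 1)-\beta\mathbf M)^{-1}\big(\beta\mathbf E\mathbf y^0-\mathrm{diag}(\mathbf y^0)\mathbf E\mathbf 1\big),$$

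where $\dagger$ denotes the pseudoinverse. In each case $\mathcal L$ is linear, depends only on $u$, and satisfies $\|\mathcal L(\mathbf X)\|_N\le C\|\mathbf X\|$ for every symmetric $\mathbf X$. Consequently,

$$\mathbf c=\mathbf b+\mathbf E\mathbf y^0+\mathbf M\mathcal L(\mathbf E)+O(\omega^2).$$

Each coordinate of $\mathbf M\mathcal L(\mathbf X)$ is a linear form bounded by $C\|\mathbf X\|$, and hence by $C$ times the Frobenius norm. Its coefficients thus have bounded Euclidean norm. Given $u$, each coordinate of $\mathbf M\mathcal L(\mathbf E)$ therefore has second moment $O(1/(Nd))$. Finally, $(\mathbf E\mathbf y^0)_i-\xi_i$ has conditional second moment $o(1/d)$. These estimates give the required bound on the $r_i$. ∎

### Proof of Lemma 5

*The preliminary estimate.* Choose functions $\psi_1,\psi_2,\dots$ on $\mathbb R^2$ whose integrals determine finite measures, each bounded by one and $1$-Lipschitz. Define

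$$T_\ell=\frac1{Nd}\sum_{i,j}A_{ij}\psi_\ell(z_i,z_j),\qquad t_\ell(U)=\iint U(x,y)\,\psi_\ell(\bar z_U(x),\bar z_U(y))\,\mathrm dx\,\mathrm dy.$$

Replacing each $z_i$ by $\bar z(u_i)$ changes $T_\ell$ by at most $2N^{-1}\sum_iz_i|z_i-\bar z(u_i)|$, which is $O(d^{-1/2})$ in $L^2$. After this replacement, terms indexed by disjoint pairs are independent, and the variance and bias are $O(1/N)$. Thus $\mathbb E(T_\ell-t_\ell(W))^2\le C/d$, uniformly in $\ell$.

Choose $\hat W$, as a function of $(T_\ell)$, to minimize $\sum_\ell2^{-\ell}|T_\ell-t_\ell(U)|$ over $\mathcal W_L$ to within $1/N$. With probability $1-O(d^{-3/4})$,

$$\sum_\ell2^{-\ell}|t_\ell(\hat W)-t_\ell(W)|\le Cd^{-1/8}.$$

The closure of $\mathcal W_L$ in $C^2$ is compact, and $U\mapsto(t_\ell(U))$ is continuous on it. This map is also injective. Indeed, the $t_\ell(U)$ determine the image of $U\,\mathrm dx\,\mathrm dy$ under $(\bar z_U,\bar z_U)$. The first marginal of that image has density $w\mapsto w$ with respect to the law of $\bar z_U$. So it determines this law, then the increasing function $\bar z_U$, and then $U$.

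It follows that $\hat W\to W$ in $C^2$, uniformly on the event above. Let $\Omega_N$ be its intersection with the event on the latent variables used in the previous proof.

*The expansion.* Write $(B,Q)=(B_{\hat W},Q_{\hat W})$. These functions depend on $G$, so our estimates must be uniform over functions of bounded $C^2$ norm. We use the inequality

$$\Big|\sum_ja_jq(u_j)\Big|\le\|q\|_{C^1}\Big(\Big|\sum_ja_j\Big|+\int_0^1\Big|\sum_{j:u_j\le t}a_j\Big|\,\mathrm dt\Big),\tag{18}$$

which follows from $q(y)=q(1)-\int_y^1q'$.

Keep $\mathbf M$ and $\mathbf E$ as before. Put $\bar z_N(x)=N^{-1}\sum_jW(x,u_j)$, $m_i=\bar z_N(u_i)$ and $\zeta_i=z_i-m_i=\sum_jE_{ij}$. For $a_j=E_{ij}$, the bracket in (18) is $O(d^{-1/2})$ in $L^2$.

For $a_j=A_{ij}\zeta_j/d$, the bracket is $O(1/d)$ in $L^1$. To see this, condition on $u$ and the edges at $i$. The terms $E_{ji}$ and $E_{jj}$ of $\zeta_j$ contribute $O(z_i/d)$ to any partial sum. The rest is a centered linear form in at most $Ndz_i$ independent entries of $\mathbf E$, with coefficients at most $2/d$. Its variance is at most $4z_i/d^2$.

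Expand (17) to first order about $(m_i,m_j)$. The remainder is at most

$$C\Big(\zeta_i^2+\frac1d\sum_jA_{ij}(\zeta_i^2+\zeta_j^2)\Big),$$

which has mean $O(1/d)$. By (18), the terms $d^{-1}\sum_jA_{ij}\zeta_j\,\partial_2Q(m_i,m_j)$ and $\zeta_i\sum_jE_{ij}\,\partial_1Q(m_i,m_j)$ are also $O(1/d)$ in $L^1$. Up to an error of this order,

$$c_i^*=b_N(u_i)+\sum_jE_{ij}\,\hat h(u_i,u_j),$$

where

$$b_N(x)=B(\bar z_N(x))+\frac1N\sum_jW(x,u_j)\,Q(\bar z_N(x),m_j),$$

$$\hat h(x,y)=Q(\bar z_N(x),\bar z_N(y))+B'(\bar z_N(x))+\frac1N\sum_jW(x,u_j)\,\partial_1Q(\bar z_N(x),m_j).$$

On $\Omega_N$ we have $\bar z_N\to\bar z$ in $C^1$. The convergence of $\hat W$, together with the uniform $C^2$ bounds, gives $(B,Q)\to(B_W,Q_W)$ in $C^1$ on the range of $\bar z$ and on its square. By (16), the last two terms of $\hat h$ cancel in the limit, so

$$\sup_x\|\hat h(x,\cdot)-s(x,\cdot)\|_{C^1}\to0.$$

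A further use of (18) replaces $\hat h$ by $s$, at a cost of $o(d^{-1/2})$ in $L^1$ on $\Omega_N$. Finally, $b_N$ converges in $C^1$ to

$$\bar c(x)=B_W(\bar z(x))+\int_0^1W(x,y)\,Q_W(\bar z(x),\bar z(y))\,\mathrm dy.$$

Differentiating and using (16) gives $\bar c'(x)=\int\partial_xW(x,y)\,s(x,y)\,\mathrm dy=I(x)$. ∎

## Appendix B: Mathematical background

**Borell's inequality [11], with the equality case of Mossel and Neeman [12].** Let $Z$ and $Z'$ be jointly Gaussian standard vectors in $\mathbb R^n$ with cross-covariance $\rho\mathbf I$, where $0<\rho<1$. For measurable $f,g:\mathbb R^n\to[0,1]$,

$$\mathbb E[f(Z)g(Z')]\le\Gamma_\rho(\mathbb Ef,\mathbb Eg).$$

If equality holds and $f=g$ is the indicator of a set of measure in $(0,1)$, then that set is a half-space up to a null set. The inequality extends to countably many coordinates by martingale convergence.

**Strongly balanced graphs (Ruciński and Vince [19]).** Whenever $1\le v-1\le e\le\binom v2$, there is a connected graph with $v$ vertices and $e$ edges in which every nonempty vertex set $S$ spans at most $(|S|-1)e/(v-1)$ edges.
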